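\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\amb}{\mathcal{P}_{(\mu,b,d)}}
\newcommand{\dx}{\,{\rm d}x}

\title{The tight mean-MAD tail probability bound from a single rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roos, Brekelmans, van Eekelen, den Hertog and van Leeuwaarden determined the largest tail probability of a random variable with given bounded support, mean and mean absolute deviation. Their proof solves a semi-infinite linear program and its dual in four scenarios. We give a short proof that uses only the monotonicity of the tail function. One rectangle under its graph yields all four branches of the bound, and the same rectangle describes a distribution that attains it. No duality is used and no system of moment equations is solved.

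\medskip\noindent\textit{Keywords:} Chebyshev inequality, Markov inequality, mean absolute deviation, probability bounds
\end{abstract}

\section{Introduction}

Chebyshev's inequality limits the tail of a random variable in terms of its mean and variance. \citet{roos} found the counterpart in which the support is bounded and dispersion is measured by the mean absolute deviation (MAD). Let the ambiguity set $\amb$ consist of the distributions on $[0,b]$ with mean $\mu$ and MAD $d$. Their main theorem is a closed-form expression, with four branches, for
\begin{equation}\label{eq:problem}
\sup_{\bP\in\amb}\bP(X\geq t).
\end{equation}
They treat \eqref{eq:problem} as a semi-infinite linear program, and settle each branch by computing a dual solution and a matching primal solution.

We take the tail function $x\mapsto\bP(X\geq x)$ as the unknown. The mean and the MAD then prescribe its average to the left of $\mu$ and its average to the right of $\mu$, and nothing else. Because the function is monotone, the right average is a floor for its left part, and the left average is a ceiling for its right part. On either side, we are left to ask how high a nonincreasing function can be at $t$, given a floor, a ceiling and an area. The picture behind Markov's inequality answers this: it is highest when the area forms a rectangle.

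\medskip
\noindent{\it Outline and contributions.}~The bound is due to \citet{roos}; the contribution of this paper is the proof. Section~\ref{sec:main} gives this proof for all feasible parameters, and then reads off the worst-case distributions. It also identifies three boundary cases that must be excluded from the original statement about $\bP(X>t)$. Section~\ref{sec:compare} compares the two proofs, and Section~\ref{sec:prior} discusses where the ingredients come from.

\section{Tail probability bounds without duality}

Throughout, $0<\mu<b$, and the ambiguity set
\[
\amb=\{\bP\mid \bP(X\in[0,b])=1,\ \bE_\bP[X]=\mu,\ \bE_\bP[|X-\mu|]=d\}
\]
is assumed to be nonempty. We write $d_{\max}=2\mu(b-\mu)/b$.

\subsection{Tight upper bound}\label{sec:main}

\begin{theorem}[\citealp{roos}, Theorem 1]\label{thm:main}
For $t\in[0,b]$,
\begin{equation}\label{eq:bound}
U(t):=\sup_{\bP\in\amb}\bP(X\geq t)=
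\begin{cases}
1, & t\in[0,\tau_1],\\[2pt]
\frac{\mu}{t}-\frac{d(b-t)}{2t(b-\mu)},\quad & t\in[\tau_1,\mu],\\[2pt]
1-\frac{d}{2\mu}, & t\in[\mu,\tau_2],\\[2pt]
\frac{d}{2(t-\mu)}, & t\in[\tau_2,b],
\end{cases}
\end{equation}
where
\[
\tau_1=\mu-\frac{d(b-\mu)}{2(b-\mu)-d},\qquad \tau_2=\mu+\frac{d\mu}{2\mu-d},
\]
and the preceding line applies wherever a denominator in \eqref{eq:bound} vanishes. The supremum is attained. Moreover, $\sup_{\bP\in\amb}\bP(X>t)=U(t)$, except in the following three cases, in which this equality is false: $t=0$ and $d=d_{\max}$; $t=\mu$ and $d=0$; $t=b$ and $d>0$.
\end{theorem}

\begin{proof}
Describe a distribution on $[0,b]$ by its tail function $S(x)=\bP(X\geq x)$, which can be any nonincreasing left-continuous function from $(0,b]$ to $[0,1]$. We have $\bE[X]=\int_0^bS(x)\dx$, $\bE[(X-\mu)^+]=\int_\mu^bS(x)\dx$ and $|x-\mu|=2(x-\mu)^+-(x-\mu)$. Hence $\bP\in\amb$ if and only if $S$ has average
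\begin{equation}\label{eq:averages}
m_1:=1-\frac{d}{2\mu}\ \text{ on }(0,\mu]\qquad\text{and}\qquad m_2:=\frac{d}{2(b-\mu)}\ \text{ on }(\mu,b].
\end{equation}
Monotonicity then gives $1\geq m_1\geq S(\mu)\geq m_2\geq0$, so the graph of $S$ lies in the two boxes
\[
(0,\mu]\times[m_2,1]\qquad\text{and}\qquad(\mu,b]\times[0,m_1].
\]

\emph{The bound.} Clearly $U(0)=1$. For $t>0$, let $(u,v]\times[\ell,h]$ be the box with $t\in(u,v]$, and let $m\in[\ell,h]$ be the prescribed average there. In this box, the region between the floor $\ell$ and the graph has area $A=(v-u)(m-\ell)$; see Figure~\ref{fig:boxes}. It contains a rectangle of width $t-u$ and height $S(t)-\ell$. Therefore
\begin{equation}\label{eq:rectangle}
S(t)\leq p:=\min\Big\{h,\ \ell+\frac{A}{t-u}\Big\}.
\end{equation}

\emph{Attainment.} Both entries of the minimum are at least $m$, so
\[
(t-u)(p-\ell)\leq A\leq(v-u)(p-\ell).
\]
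Choose $s\in[t,v]$ with $(s-u)(p-\ell)=A$. Let $S^*$ equal $p$ on $(u,s]$, equal $\ell$ on $(s,v]$, and equal the prescribed average on the other side of $\mu$. Its successive levels are $p,m_2,m_2$ or $m_1,p,0$, so it is a tail function. It satisfies \eqref{eq:averages} by construction, and $S^*(t)=p$. Thus $U(t)=p$.

\emph{The formula.} The left box has $A=\mu(m_1-m_2)=\mu-bm_2$ and the right box has $A=d/2$, so we have shown that
\begin{equation}\label{eq:minform}
U(t)=\min\Big\{1,\ m_2+\frac{\mu-bm_2}{t}\Big\}\ \text{ on }(0,\mu],\qquad
U(t)=\min\Big\{m_1,\ \frac{d}{2(t-\mu)}\Big\}\ \text{ on }(\mu,b].
\end{equation}
The overall average $\mu/b$ of $S$ lies between $m_2$ and $m_1$, so $m_2<1$ and $m_1>0$. The two minima equal their first entries exactly when $t\leq\mu-\frac{d}{2(1-m_2)}=\tau_1$ and $t\leq\mu+\frac{d}{2m_1}=\tau_2$, respectively. Since $U(\mu)=m_1$, this is \eqref{eq:bound}.

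\emph{The strict tail.} Put $U=0$ beyond $b$. As $\bP(X>t)=\sup_{x>t}\bP(X\geq x)$, interchanging two suprema gives $\sup_{\bP\in\amb}\bP(X>t)=U(t+)$. By \eqref{eq:minform}, $U$ can jump only at $0$, $\mu$ and $b$. It does so precisely when $\mu=bm_2$ (that is, $d=d_{\max}$), when $d=0$, and when $d>0$, respectively.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=5.4cm,y=3.4cm,font=\small]
\fill[blue!12] (0,0.25)--(0,1)--(0.5,0.5)--(0.5,0.25)--cycle;
\draw[dotted] (0,0.25) rectangle (0.5,1);
\draw[<->] (0,1.12)--(0,0)--(1.08,0) node[right] {$x$};
\draw[blue,thick] (0,1)--(1,0);
\draw[very thick,densely dashed] (0,0.875)--(0.4,0.875)--(0.4,0.25)--(1,0.25);
\node[below] at (0,0) {$0$};
\node[below] at (0.4,0) {$t$};
\node[below] at (0.5,0) {$\mu$};
\node[below] at (1,0) {$b$};
\node[left] at (0,0.25) {$m_2$};
\node[left] at (0,0.875) {$p$};
\node[left] at (0,1) {$1$};
\end{tikzpicture}\hfill
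\begin{tikzpicture}[x=5.4cm,y=3.4cm,font=\small]
\fill[blue!12] (0.5,0)--(0.5,0.5)--(1,0)--cycle;
\draw[dotted] (0.5,0) rectangle (1,0.75);
\draw[<->] (0,1.12)--(0,0)--(1.08,0) node[right] {$x$};
\draw[blue,thick] (0,1)--(1,0);
\draw[very thick,densely dashed] (0,0.75)--(0.5,0.75)--(0.5,0.4167)--(0.8,0.4167)--(0.8,0)--(1,0);
\node[below] at (0,0) {$0$};
\node[below] at (0.5,0) {$\mu$};
\node[below] at (0.8,0) {$t$};
\node[below] at (1,0) {$b$};
\node[left] at (0,0.4167) {$p$};
\node[left] at (0,0.75) {$m_1$};
\node[left] at (0,1) {$1$};
\end{tikzpicture}
\caption{A feasible tail function $S$ (solid) and the extremal one $S^*$ (dashed), for $t<\mu$ and for $t>\mu$. Within the dotted box, $S^*$ turns the shaded area $A$ into a rectangle. If a rectangle ending at $t$ would exceed the ceiling, it is widened to end at $s>t$.}\label{fig:boxes}
\end{figure}

The three exceptions for the strict tail have simple causes. The event $X>b$ is impossible, $d=0$ forces $X=\mu$, and $d=d_{\max}$ forces $S$ to be constant, so that $\bP(X>0)=\mu/b$. For $0<d<d_{\max}$ the two suprema agree on all of $[0,b)$.

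The masses of the extremal distribution are the jumps of $S^*$. For $0<t\leq\mu$ they are $1-p$, $p-m_2$, $m_2$ at the points $0$, $\max\{t,\tau_1\}$, $b$. For $t>\mu$ they are $1-m_1$, $m_1-p$, $p$ at the points $0$, $\mu$, $\max\{t,\tau_2\}$.

\citet[Proposition 1]{roos} go on to describe all worst-case distributions by means of complementary slackness. This description is not part of Theorem~\ref{thm:main}, but it too can be read from the rectangle.

\begin{proposition}
Let $0<d<d_{\max}$. A distribution in $\amb$ satisfies $\bP(X\geq t)=U(t)$ if and only if it is concentrated on
\begin{itemize}
\item[{\rm(i)}] $[t,b]$, when $t\in[0,\tau_1]$;
\item[{\rm(ii)}] $\{0,t,b\}$, when $t\in[\tau_1,\mu)$;
\item[{\rm(iii)}] $\{0\}\cup[t,b]$, when $t\in[\mu,\tau_2]$;
\item[{\rm(iv)}] $[0,\mu]\cup\{t\}$, when $t\in[\tau_2,b]$.
\end{itemize}
\end{proposition}

\begin{proof}
Case (i) is immediate. In case (iii), $S(t)$ equals the average $m_1$ of $S$ on $(0,\mu]$ if and only if $S$ is constant on $(0,t]$, that is, $(0,t)$ carries no mass.

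In cases (ii) and (iv), equality in \eqref{eq:rectangle} means that the rectangle has the full area $A$. By left-continuity, this happens if and only if $S$ is constant on $(u,t]$ and equals $\ell$ on $(t,v]$. In case (iv), this says that $(\mu,t)$ and $(t,b]$ carry no mass. In case (ii), $S=m_2$ on $(t,\mu]$ if and only if $S$ is constant on $(t,b]$, because $m_2$ is its average on $(\mu,b]$. So here the condition says that $(0,t)$ and $(t,b)$ carry no mass.
\end{proof}

\subsection{Comparison with the primal-dual proof}\label{sec:compare}

The proof of \citet{roos} is the only earlier proof of Theorem~\ref{thm:main} that we know. It looks for majorants of the indicator of $[t,b]$ of the form $\lambda_0+\lambda_1x+\lambda_2|x-\mu|$, and distinguishes four shapes. For each shape, the three coefficients are computed, a candidate support is taken from the contact points, and masses on that support are sought that match the moments. Only weak duality is logically needed. Even so, a complete verification involves four majorants, four distributions, and the range of $t$ on which the masses of each distribution are nonnegative.

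The single inequality \eqref{eq:rectangle} replaces the four majorants: the branches of \eqref{eq:bound} are the two entries of one minimum, evaluated in two boxes. The larger saving is in the proof of tightness. In terms of masses, the constraints are three coupled equations. In terms of $S$, the normalization is automatic, and the two remaining constraints \eqref{eq:averages} concern disjoint intervals. One is met by a constant and the other by choosing the width of a rectangle. Nonnegativity of the masses amounts to $S^*$ stepping down. The same construction thus serves every $t\in(0,b]$ and every feasible $d$, including $d=0$ and $d=d_{\max}$. The thresholds $\tau_1$ and $\tau_2$ enter only after the problem has been solved, when the answer is put in its original form.

\subsection{Prior work on area arguments for tail bounds}\label{sec:prior}

The ingredients of the proof are classical. Inequality \eqref{eq:rectangle} is the usual area proof of Markov's inequality. After rescaling the box, it is the tight bound $\min\{1,\mu/t\}$ for known mean and support; see, e.g., \citet{schepper}. The inequalities $m_2\leq\bP(X\geq\mu)\leq m_1$ go back to \citet{bental}, as does the three-point distribution whose tail function takes the two values in \eqref{eq:averages}. Reading the mean and the MAD as areas under the tail function is familiar in pricing; see \citet{elmachtoub} and the geometric approach of \citet{chen}.

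Closest in spirit is the recent work of \citet{vaneck}. For support $[0,\infty)$ and a class of objectives that includes the revenue of a price menu, they reduce mean-MAD ambiguity to ambiguity with support $[0,\mu]$ and mean $\mu-d/2$. This corresponds to our left box with floor $0$. A finite $b$ raises that floor to $m_2$, which accounts for the dependence on $b$ in the second branch of \eqref{eq:bound}.

There is also a parallel in model-free option pricing. The set $\amb$ fixes the call prices $\bE[(X-k)^+]$ at the strikes $k=0,\mu,b$, and $\bP(X\geq t)$ is the price of a digital option. Our floor and ceiling are the standard call-spread bounds on such a price; see, e.g., \citet{neri}. \citet{cox} consider what finitely many call prices imply for a digital option whose strike is not quoted.

\section{Conclusion and outlook}

The tight mean-MAD tail bound is Markov's inequality, applied in the box that lies over the threshold. The proof relies on one feature of the ambiguity set: its constraints fix the averages of the tail function on adjacent intervals. Any finite list of stop-loss premiums $\bE[(X-k)^+]$, together with the mean, has this feature, so the method is a natural first attempt for other problems with piecewise-linear moment information. The variance does not split in this way, and for it the primal-dual method remains the more general tool.

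\end{document}
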